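# FULLY HÖLDERIAN STABLE STATIONARY POINTS AND MINIMA IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhu, and Ng [*SIAM J. Optim.*, 28 (2018), pp. 2601–2624] characterized fully stable $(q,s)$-minima of continuously prox-regular functions on Hilbert spaces under an $s$-order basic constraint qualification. Keeping this qualification, we improve their theorem in two directions. First, it holds in every Banach space, with prox-regularity relaxed to subsmoothness. One may use the Clarke–Rockafellar subdifferential, or the limiting one if the space is Asplund. Second, its stability estimate extends to saddle points. If a locally unique stationary point of a continuously prox-regular function is $\frac1{q-1}$-Hölder in the tilt, uniformly in the parameter, then it is $\frac sq$-Hölder in the parameter, and its critical value is $s$-Hölder. We prove this for $1<q<3$ in every Banach space, and for all $q>1$ when the defect of convexity has finite rank, in particular in finite dimensions. In these cases stability is also equivalent to a uniform Łojasiewicz inequality. The exponent $s/q$ is optimal for $q\ge2$, and for $q<2$ it improves to the optimal exponent $s$.

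**Key words.** full Hölder stability, stationary point, uniform growth condition, Łojasiewicz inequality

**AMS subject classifications.** 90C31, 49J52, 49K40

## 1. Introduction.

Let $X$ be a Banach space, $P$ a metric space, and $f:X\times P\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous function. With $f_p:=f(\cdot,p)$, we are concerned with the problems

$$\mathcal P(u^*,p)\qquad \text{minimize } f_p(x)-\langle u^*,x\rangle,\quad x\in X,$$

and with their stationary points, that is, the solutions of $u^*\in\partial f_p(x)$. We work near a triple $(\bar x,\bar p,\bar x^*)$ with $\bar x^*\in\partial f_{\bar p}(\bar x)$. Throughout, $q>1$, $s>0$, and $\alpha:=1/(q-1)$. For a locally unique solution $\vartheta(u^*,p)$, two estimates are of interest:

$$\|\vartheta(u_1^*,p)-\vartheta(u_2^*,p)\|\le L\|u_1^*-u_2^*\|^\alpha,\tag{1.1}$$

$$\|\vartheta(u_1^*,p_1)-\vartheta(u_2^*,p_2)\|\le L\big(\|u_1^*-u_2^*\|^\alpha+d(p_1,p_2)^{s/q}\big).\tag{1.2}$$

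For local minimizers, (1.1) with $q=2$ and no parameter is the tilt stability of Poliquin and Rockafellar [17]. Estimate (1.2) is the full stability of Levy, Poliquin, and Rockafellar [10] when $(q,s)=(2,2)$, and the Hölderian full stability of Mordukhovich and Nghia [12] when $(q,s)=(2,1)$.

Zheng, Zhu, and Ng [21] treated all $(q,s)$ under the following condition: *for some $\ell>0$, some neighborhood $U$ of $\bar p$, and some neighborhood $G$ of $(\bar x,f(\bar x,\bar p))$,*

$$s\text{-}(\mathcal{BCQ})\qquad \operatorname{epi}(f_{p_1})\cap G\subset\operatorname{epi}(f_{p_2})+\ell d(p_1,p_2)^s(B_X\times[-1,1])\quad\forall p_1,p_2\in U,$$

*where $B_X$ is the closed unit ball.* Their main result [21, Theorem 4.2] assumes also that $X$ is a Hilbert space and that $f$ is continuously prox-regular. It states that (1.2) for the minimizers is equivalent to each of two growth conditions of order $q$. It is also equivalent to local minimality of $\bar x$ together with either (1.1) or (1.2) for the stationary points.

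In the absence of a parameter, the equivalence of tilt stability and stable growth is known for Hölder and more general moduli [3, 19, 20]. For $q=2$, Khanh, Khoa, Mordukhovich, and Phat [9] related tilt stability to strong variational convexity in suitable classes of Banach spaces. In $\mathbb R^n$, again for $q=2$, Gfrerer [7] and Benko and Rockafellar [2] dispensed with subdifferential continuity. These results concern minimizers. For general stationary points, Gfrerer and Klatte [8] gave upper Lipschitz and upper Hölder estimates for problems with smooth data. Ouyang and Milzarek [14] characterized when metric regularity of a definable prox-regular subdifferential implies strong metric regularity.

This paper improves [21, Theorem 4.2] as follows, always under $s$-$(\mathcal{BCQ})$ and for the subdifferentials described in section 2.

1. *Minimality is not needed to pass from (1.1) to (1.2).* For continuously prox-regular $f$, Theorem 4.1 proves this when $q<3$, and for every $q$ when the defect of convexity has finite rank, as it does if $\dim X<\infty$. Regularity of any order $\gamma\in(1,2]$ suffices when $q<1+\gamma$. A uniform Łojasiewicz inequality replaces the growth conditions, and it implies (1.2) without restriction on $q$ or on the rank. To our knowledge, the case $q>2$ is new even in $\mathbb R^n$.
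2. *For minimizers, the whole theorem holds in every Banach space, for every $q>1$,* with subsmoothness in place of prox-regularity (Theorem 4.2).
3. *The exponent in the parameter is determined exactly* in these results. It is $s/q$ for $q\ge2$ and $s$ for $1<q<2$ (Corollary 4.1 and Example 4.1).

The proofs in [21] use maximal monotone operators on $X$ and comparison of minimum values. We work instead with the critical value as a function of the tilt, which is a Legendre transform in the nonconvex sense of Ekeland [5]. Stability of critical values under uniform perturbations is classically proved by homological methods, as in Marino and Prodi [11]. Here it follows from a differential inequality on $X^*$, and no compactness is required.

Section 2 contains definitions and two lemmas. Section 3 treats growth conditions at minimizers. Section 4 studies the dependence on the parameter and proves the main theorems.

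## 2. Preliminaries.

Open and closed balls in any space are written $B(a,r)$ and $B[a,r]$. We regard $X$ as a subspace of $X^{**}$. Minimizers are understood to have finite value. Put

$$W_\delta:=B(\bar x^*,\delta)\times B(\bar p,\delta),\qquad M_r(u^*,p):=\operatorname*{arg\,min}_{B(\bar x,r)}(f_p-u^*),$$

$$\Gamma_r:=\{(x,p,x^*):x\in B(\bar x,r),\ (x^*,p)\in W_r,\ x^*\in\partial f_p(x)\}.$$

We assume that $\partial f_p(x)\subset X^*$ is empty when $f_p(x)=+\infty$, and that the following Fermat rule holds for some $\varepsilon_0>0$.

$(\mathcal F)$ *If $f(x,p)<f(\bar x,\bar p)+\varepsilon_0$, $\eta\ge0$, and $x$ is a local minimizer of $f_p-x^*+\eta\|\cdot-x\|$, then $\partial f_p(x)\cap B[x^*,\eta]\ne\emptyset$.*

No other property of $\partial$ is used in the proofs. By the usual sum rules [18], $(\mathcal F)$ holds for the Clarke–Rockafellar subdifferential on any Banach space. It also holds for the limiting subdifferential on an Asplund space, which is the setting of [21]. It remains true if one discards all subgradients at points where $f\ge f(\bar x,\bar p)+\varepsilon_0$, so the $f$-attentive localizations of [2, 7] are covered too.

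**DEFINITION 2.1.** *We say that $f$ has defect $e:X\to[0,+\infty)$ if, for some $r>0$,*

$$f_p(x')\ge f_p(x)+\langle x^*,x'-x\rangle-e(x'-x)\quad\forall x'\in B(\bar x,r),\ (x,p,x^*)\in\Gamma_r.\tag{2.1}$$

*The function $f$*

(a) *is continuously subsmooth if one can take $e(z)=\omega(\|z\|)$ with $\omega(0)=0$ and $\omega(t)/t\to0$ as $t\downarrow0$;*

(b) *is continuously $\gamma$-regular, where $1<\gamma\le2$, if one can take $e(z)=\rho\|z\|^\gamma$ with $\rho>0$;*

(c) *has a defect of finite rank if one can take $e(z)=|Az|^2$ with $A:X\to\mathbb R^n$ bounded and linear.*

Clearly (c)⇒(b)⇒(a). Property (a) is modeled on [1]. Property (b) is from [21], and for $\gamma=2$ it is continuous prox-regularity in the form used there.

If $\dim X<\infty$, continuous prox-regularity implies (c). For the usual subdifferentials on a Hilbert space, (c) also holds if all the functions $f_p(x)+\langle Kx,x\rangle-c\|x\|^2$ are convex for one $c>0$ and one compact self-adjoint operator $K$. Indeed, only finitely many eigenvalues of $K$ exceed $c$.

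The next definition recalls three notions from [21]. It refers to the inequality

$$\kappa\|x-u\|^q\le f_p(x)-f_p(u)-\langle u^*,x-u\rangle\quad\forall x\in B(\bar x,r).\tag{2.2}$$

**DEFINITION 2.2.** (a) *The point $\bar x$ is a c-fully stable $q$-order minimizer if there are $\kappa,r,\delta>0$ and $\vartheta:W_\delta\to B(\bar x,r)$ such that $\lim_{p\to\bar p}\vartheta(\bar x^*,p)=\vartheta(\bar x^*,\bar p)=\bar x$ and (2.2) holds with $u=\vartheta(u^*,p)$ for all $(u^*,p)\in W_\delta$.*

(b) *The function $f$ satisfies the uniform $q$-order growth condition if there are $\kappa,r>0$ such that (2.2) holds for all $(u,p,u^*)\in\Gamma_r$.*

(c) *The function $f$ gives a fully stable $(q,s)$-minimum at $\bar x$ if, for some $r,\delta>0$, the mapping $M_r$ is single valued on $W_\delta$, satisfies (1.2) there, and has $M_r(\bar x^*,\bar p)=\bar x$.*

In [21], (1.2) appears in the form $\Delta^q\le L(\|u_1^*-u_2^*\|\Delta+d(p_1,p_2)^s)$, where $\Delta$ is the left side of (1.2). The two forms are equivalent up to the value of $L$: in either one, bound the sum by twice its larger term.

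**DEFINITION 2.3.** *A stationary mapping is a mapping $\vartheta:W_\delta\to B(\bar x,r)$, for some $r,\delta>0$, such that*

$$(\partial f_p)^{-1}(u^*)\cap B(\bar x,r)=\{\vartheta(u^*,p)\}\quad\forall(u^*,p)\in W_\delta.$$

Necessarily $\vartheta(\bar x^*,\bar p)=\bar x$. The restriction of a stationary mapping to a smaller $W_\delta$ is again a stationary mapping.

**Normalization.** Replace $f(x,p)$ by $f(x+\bar x,p)-f(\bar x,\bar p)-\langle\bar x^*,x\rangle$, and $\partial f_p(x)$ by $\partial f_p(x+\bar x)-\bar x^*$. This preserves $(\mathcal F)$, $s$-$(\mathcal{BCQ})$, and all the properties under study. From now on we therefore assume

$$\bar x=0,\qquad \bar x^*=0,\qquad f(\bar x,\bar p)=0.$$

We use Ekeland's principle [4] in the following form. Let $g$ be lower semicontinuous and bounded below on a complete metric space, and let $g(y)\le\inf g+\sigma<+\infty$ with $\sigma>0$. For each $\lambda>0$ there is $z\in B[y,\lambda]$ such that $g(z)\le g(y)$ and $z$ minimizes $g+(\sigma/\lambda)d(\cdot,z)$.

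**LEMMA 2.1** (cf. [21, Lemma 3.1]). *Under $s$-$(\mathcal{BCQ})$, every sufficiently small $r_0\in(0,\min\{1,\varepsilon_0\})$ has the following properties. The function $f$ is bounded below on $B(0,r_0)\times B(\bar p,r_0)$. If $x\in B(0,r_0)$, $p_1,p_2\in B(\bar p,r_0)$, $f_{p_1}(x)<r_0$, and $\varepsilon:=\ell d(p_1,p_2)^s$, then there is $y$ with*

$$\|y-x\|\le\varepsilon,\qquad f_{p_2}(y)\le f_{p_1}(x)+\varepsilon.$$

*In particular, $(f_{p_2}-v)(y)\le(f_{p_1}-v)(x)+2\varepsilon$ for every $v\in X^*$ with $\|v\|\le1$.*

*Proof.* Choose $a>0$ with $B(0,a)\times(-a,a)\subset G$ and $B(\bar p,a)\subset U$. For small $r_0\le a$, lower semicontinuity gives $f>-a$ on $B(0,r_0)\times B(\bar p,r_0)$. Then $(x,f_{p_1}(x))\in G$, and $s$-$(\mathcal{BCQ})$ supplies $y$. ∎

**LEMMA 2.2.** *Let $\|v\|\le1$ and $\sigma,\lambda>0$, and let $Q$ be a closed ball whose interior contains $B[y,\lambda]$. Suppose that $f_p(y)+\lambda<\varepsilon_0$ and $(f_p-v)(y)\le\inf_Q(f_p-v)+\sigma$. Then there are $z\in B[y,\lambda]$ and $w\in\partial f_p(z)$ with*

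$$(f_p-v)(z)\le(f_p-v)(y),\qquad\|w-v\|\le\sigma/\lambda.$$

*Proof.* Apply Ekeland's principle to $f_p-v$ on $Q$. The resulting point $z$ is interior to $Q$, and $f_p(z)\le f_p(y)+\lambda<\varepsilon_0$. Now use $(\mathcal F)$. ∎

## 3. Stable Hölder minimizers in Banach spaces.

We begin with the known passage from tilt stability to growth (cf. [19, 20]). The proof is included to show that the constants do not depend on $p$.

**LEMMA 3.1.** *Let $\vartheta:W_\delta\to B(0,r)$ be a selection of $M_r$ satisfying (1.1). Then there is $\kappa>0$ such that (2.2) holds with $u=\vartheta(u^*,p)$ for all $(u^*,p)\in W_{\delta/2}$.*

*Proof.* Choose $c>0$ with $Lc\le1/2$ and $(2rc)^{q-1}\le\delta/2$. Given $x\in B(0,r)$, put $t:=\|x-u\|$. Choose $z^*$ with $\|z^*\|=(ct)^{q-1}$ and $\langle z^*,x-u\rangle=t\|z^*\|$. By (1.1), the point $u':=\vartheta(u^*+z^*,p)$ satisfies $\|u'-u\|\le t/2$. With $g:=f_p-u^*$, the minimality of $u'$ and of $u$ gives

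$$g(x)\ge g(u')+\langle z^*,x-u'\rangle\ge g(u)+\tfrac12c^{q-1}t^q.\qquad∎$$

The next proposition adapts the arguments of [21, Lemma 3.2 and Theorems 3.1 and 3.2]. Its hypothesis does not assume that stationary points exist for the perturbed problems. It is that, for some $r,L>0$,

$$\|x_1-x_2\|\le L\|x_1^*-x_2^*\|^\alpha\quad\text{whenever }(x_1,p,x_1^*),(x_2,p,x_2^*)\in\Gamma_r.\tag{3.1}$$

**PROPOSITION 3.1.** *Suppose that $s$-$(\mathcal{BCQ})$ and (3.1) hold and that $0$ is a local minimizer of $f_{\bar p}$. Then, for some $r',\delta>0$, the restriction of $M_{r'}$ to $W_\delta$ is a stationary mapping satisfying (1.1). Moreover, $f$ satisfies the uniform $q$-order growth condition.*

*Proof.* Take $r_0\le r$ as in Lemma 2.1, with $f_{\bar p}\ge0$ on $B(0,r_0)$. Fix $t\in(0,r_0/5)$. We claim that there is $\mu\in(0,t)$ such that

$$f_{\bar p}(y)\ge\mu\quad\text{whenever }t/2\le\|y\|\le4t.\tag{3.2}$$

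Otherwise, for every $\sigma\in(0,t)$ this annulus contains a point $y$ with $f_{\bar p}(y)<\sigma$. Apply Lemma 2.2 with $Q=B[0,5t]$, $v=0$, and $\lambda=t/4$. It gives $w\in\partial f_{\bar p}(z)$ with $t/4\le\|z\|<5t$ and $\|w\|\le4\sigma/t$. For small $\sigma$, (3.1) applies to $(z,\bar p,w)$ and $(0,\bar p,0)$ and yields $t/4\le L(4\sigma/t)^\alpha$. This fails as $\sigma\downarrow0$, and the claim follows.

Choose $\delta\in(0,r_0)$ with $\ell\delta^s\le\mu/8$ and $3t\delta\le\mu/8$. Fix $(v,p)\in W_\delta$, and put $g:=f_p-v$ and $Q:=B[0,3t]$. If $t\le\|x\|\le3t$, then either $f_p(x)\ge r_0$, or Lemma 2.1 and (3.2) give $f_p(x)\ge7\mu/8$. In both cases $g(x)\ge3\mu/4$. On the other hand, Lemma 2.1 applied at $(0,\bar p)$ shows that

$$-\infty<\inf_Qg\le\mu/4.$$

Take $y_n\in Q$ with $g(y_n)\le\inf_Qg+n^{-2}$. For large $n$ we have $\|y_n\|<t$ and $f_p(y_n)<\mu$. Lemma 2.2 with $\lambda=1/n$ gives a minimizing sequence $z_n\in B(0,t)$ and subgradients $w_n\in\partial f_p(z_n)$ with $w_n\to v$. By (3.1), $\{z_n\}$ is a Cauchy sequence. Its limit $z\in B[0,t]$ minimizes $g$ on $Q$, by lower semicontinuity.

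Thus $z\in M_{3t}(v,p)$. At every point of $M_{3t}(v,p)$ we have $f_p<\mu<\varepsilon_0$, so $(\mathcal F)$ gives

$$M_{3t}(v,p)\subset(\partial f_p)^{-1}(v)\cap B(0,3t).$$

By (3.1), the right side has at most one element. Hence $M_{3t}$ is a stationary mapping on $W_\delta$, and (3.1) gives (1.1). Lemma 3.1 now yields the uniform growth condition with radius $\min\{3t,\delta/2\}$. ∎

The following result was proved in [21, Proposition 3.4] for continuously prox-regular functions on Hilbert spaces, by means of resolvents. We replace the resolvents by a continuation argument in $X^*$.

**PROPOSITION 3.2.** *If $f$ is continuously subsmooth and $0$ is a c-fully stable $q$-order minimizer, then $f$ satisfies the uniform $q$-order growth condition.*

*Proof.* Let $\vartheta,\kappa,r,\delta$ be as in Definition 2.2(a). Adding the inequalities (2.2) for two tilts gives (1.1). Hence $\vartheta$ is continuous at $(0,\bar p)$.

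Let (2.1) hold with $e=\omega(\|\cdot\|)$ and radius $r'\le r$. Choose $R>0$ with $2R<\min\{\delta,r'\}$ and $\vartheta(W_{2R})\subset B(0,r')$. Choose $b_0>0$ with $\omega(t)\le Rt$ on $[0,b_0]$. Finally, choose $r_1\in(0,R)$ so small that

$$\omega(\|\vartheta(u^*,p)-u\|)<\kappa b_0^q\quad\forall(u,p,u^*)\in\Gamma_{r_1}.\tag{3.3}$$

Fix $(u,p,u^*)\in\Gamma_{r_1}$. It suffices to prove that $u=\vartheta(u^*,p)$.

For $v\in B(0,2R)$ put

$$\phi(v):=\max_{x\in B(0,r)}\{f_p(u)-f_p(x)+\langle v,x-u\rangle\}.$$

The maximum is attained at $\vartheta(v,p)$. Therefore

$$0\le\phi(v')-\phi(v)-\langle v'-v,\vartheta(v,p)-u\rangle\le\langle v'-v,\vartheta(v',p)-\vartheta(v,p)\rangle.$$

So $\phi$ is Lipschitz and Fréchet differentiable, with $\phi'(v)=\vartheta(v,p)-u$. Using (2.2) at $\vartheta(v,p)$ and (2.1) at $(u,p,u^*)$, we obtain

$$\kappa\|\phi'(v)\|^q\le\phi(v)\le\langle v-u^*,\phi'(v)\rangle+\omega(\|\phi'(v)\|).\tag{3.4}$$

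The function $N(\tau):=\inf_{B[u^*,\tau]}\phi$ is nonnegative and continuous on $[0,R]$. We claim that, for $0<\tau\le R$ and $b>0$,

$$\big[\,\omega(t)\le\tau t\text{ on }[0,b]\ \text{ and }\ N(\tau)<\kappa b^q\,\big]\ \Longrightarrow\ N(\tau)=0.\tag{3.5}$$

To see this, let $\eta>0$. Ekeland's principle gives $v\in B[u^*,\tau]$ such that $\phi(v)<\kappa b^q$ and $v$ minimizes $\phi+\eta\|\cdot-v\|$ on this ball. Since the ball is convex, $\langle w-v,\phi'(v)\rangle\ge-2\eta\tau$ for all $w\in B[u^*,\tau]$. Taking the infimum over $w$ gives

$$\langle v-u^*,\phi'(v)\rangle\le-\tau\|\phi'(v)\|+2\eta\tau.$$

The first inequality in (3.4) gives $\|\phi'(v)\|<b$. The second then gives $\phi(v)\le2\eta\tau$. Letting $\eta\downarrow0$ proves (3.5).

By (3.3) and (3.4), $N(R)\le\phi(u^*)<\kappa b_0^q$. Hence $N(R)=0$. Let $\tau_0$ be the least zero of $N$, and suppose that $\tau_0>0$. Choose $b>0$ with $\omega(t)\le\tau_0t/2$ on $[0,b]$. By continuity, $N(\tau)<\kappa b^q$ for some $\tau\in(\tau_0/2,\tau_0)$. Then (3.5) gives $N(\tau)=0$, a contradiction.

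Thus $\phi(u^*)=N(0)=0$, and (3.4) yields $u=\vartheta(u^*,p)$. ∎

## 4. Stable stationary points and $(q,s)$-minima under tilt and parameter perturbations.

We now drop minimality. Given a stationary mapping $\vartheta$, define

$$h_p(v):=\langle v,\vartheta(v,p)\rangle-f_p(\vartheta(v,p)).\tag{4.1}$$

Thus $-h_p(v)$ is the critical value of $\mathcal P(v,p)$. Apart from a shift of its argument, the normalization changes $h_p$ only by an affine function independent of $p$. With $x:=\vartheta(v,p)$ and $x':=\vartheta(v',p)$, direct substitution gives

$$E_p(v',v):=h_p(v')-h_p(v)-\langle v'-v,x\rangle=f_p(x)-f_p(x')-\langle v',x-x'\rangle.\tag{4.2}$$

We first obtain a rough estimate in the parameter. The lemma behind it is a quantitative version of the principle that epi-convergence forces convergence of subdifferentials; compare [15] and the estimates for proximal mappings in [13].

**LEMMA 4.1.** *Let $f$ be continuously $\gamma$-regular and satisfy $s$-$(\mathcal{BCQ})$. Take $r_0$ as in Lemma 2.1, with (2.1) valid for $r=r_0$ and $e=\rho\|\cdot\|^\gamma$. Then the following holds for every sufficiently small $r_1>0$. If $(x,p_1,v)\in\Gamma_{r_1}$, $p_2\in B(\bar p,r_1)$, and $\varepsilon:=\ell d(p_1,p_2)^s$, then $f_{p_1}(x)\le r_0/4$, $r_1+\varepsilon<r_0$, and there are $z\in X$ and $w\in\partial f_{p_2}(z)$ with*

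$$\|z-x\|\le2\varepsilon^{1/\gamma},\qquad\|w-v\|\le(4+16\rho)\varepsilon^{1-1/\gamma}.$$

*Proof.* Put $t_1:=(\ell(2r_1)^s)^{1/\gamma}$. Take $r_1$ so small that

$$r_1+4t_1+\rho(r_1+t_1)^\gamma<r_0/4.$$

Then $t:=\varepsilon^{1/\gamma}$ satisfies $\varepsilon\le t\le t_1<1$, and so $r_1+\varepsilon<r_0$. Lemma 2.1 at $(0,\bar p)$ gives $y_0$ with $\|y_0\|\le t_1$ and $f_{p_1}(y_0)\le t_1$. By (2.1),

$$f_{p_1}(x)\le t_1+(r_1+t_1)+\rho(r_1+t_1)^\gamma\le r_0/4.$$

If $\varepsilon=0$, take $(z,w)=(x,v)$. Otherwise put $g_i:=f_{p_i}-v$ and $Q:=B[x,3t]$. Lemma 2.1 gives $y\in B[x,t]$ with $f_{p_2}(y)+t<r_0$ and $g_2(y)\le g_1(x)+2\varepsilon$.

Let $x'\in Q$. If $f_{p_2}(x')\ge r_0$, then $g_2(x')-g_1(x)\ge3r_0/4-3t>0$. If $f_{p_2}(x')<r_0$, Lemma 2.1 gives $y'\in B[x,4t]$ with $g_1(y')\le g_2(x')+2\varepsilon$, while (2.1) gives

$$g_1(y')\ge g_1(x)-\rho(4t)^\gamma\ge g_1(x)-16\rho\varepsilon.$$

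Consequently $g_2(y)\le\inf_Qg_2+(4+16\rho)\varepsilon$. Lemma 2.2 with $\lambda=t$ completes the proof. ∎

The next three propositions share the following hypothesis.

**(H)** *The function $f$ is continuously $\gamma$-regular and satisfies $s$-$(\mathcal{BCQ})$, and $\vartheta:W_\delta\to B(0,r)$ is a stationary mapping satisfying (1.1).*

**PROPOSITION 4.1.** *Under* (H), *$\vartheta$ is continuous at $(0,\bar p)$. Moreover, there is $C>0$ such that, for $v$ near $0$ and $p_1,p_2$ near $\bar p$,*

$$\|\vartheta(v,p_1)-\vartheta(v,p_2)\|\le Cd(p_1,p_2)^{s\nu},\qquad\nu:=\gamma^{-1}\min\{1,\alpha(\gamma-1)\}.\tag{4.3}$$

*Proof.* Take $r_1<\delta$ so small that the points supplied by Lemma 4.1 always satisfy $\|z\|<r$ and $\|w\|<\delta$. Let $(v,p_1),(v,p_2)\in W_{r_1}$, and suppose that $x:=\vartheta(v,p_1)$ lies in $B(0,r_1)$. Then $z=\vartheta(w,p_2)$, so

$$\|\vartheta(v,p_1)-\vartheta(v,p_2)\|\le\|x-z\|+L\|w-v\|^\alpha\le Cd(p_1,p_2)^{s\nu}.$$

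The choice $(v,p_1)=(0,\bar p)$ shows that $\vartheta(0,p)\to0$ as $p\to\bar p$. Together with (1.1), this gives continuity at $(0,\bar p)$. Hence the condition $\vartheta(v,p_1)\in B(0,r_1)$ holds for all $(v,p_1)$ near $(0,\bar p)$. ∎

For $\gamma=2$ and $q>2$, the exponent in (4.3) is $s/(2q-2)$, which is smaller than $s/q$. To close the gap we use a comparison principle of the kind familiar from Hamilton–Jacobi equations. Its proof is the standard slope argument from the theory of error bounds.

**LEMMA 4.2.** *Let $\phi$ be Fréchet differentiable on a neighborhood of a ball $B[v_0,R]$ in a Banach space. Let $\gamma>1$, $c,\eta>0$, and $a\in\mathbb R$. Suppose that*

$$\|\phi'(v)\|\le\eta\quad\text{and}\quad\phi(v)\le a+c\|\phi'(v)\|^\gamma\qquad\forall v\in B[v_0,R].$$

*If $2c\eta^{\gamma-1}<(1-1/\gamma)R$, then $\phi(v_0)\le a$.*

*Proof.* Put $\beta:=1-1/\gamma$ and $\psi:=(\max\{\phi-a,0\})^\beta$. On the ball, $\psi$ is continuous and $0\le\psi\le M:=c^\beta\eta^{\gamma-1}$.

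Suppose that $\psi(v_0)>0$. Apply Ekeland's principle to $-\psi$ with $\sigma=M$ and $\lambda=R/2$. It gives an interior point $v$ with $\psi(v)>0$ and $\|\psi'(v)\|\le2M/R$. On the other hand,

$$\|\psi'(v)\|=\beta(\phi(v)-a)^{-1/\gamma}\|\phi'(v)\|\ge\beta c^{-1/\gamma}.$$

Hence $\beta R\le2c\eta^{\gamma-1}$, contrary to the assumption. ∎

We say that $\vartheta$ satisfies the *envelope identity* if, for all $(v,p)$ in some $W_{\delta'}$, the function $h_p$ is Fréchet differentiable at $v$ and $h_p'(v)=\vartheta(v,p)$.

**PROPOSITION 4.2.** *Assume* (H) *and the envelope identity. Then there is $C>0$ such that, for $v$ near $0$ and $p_1,p_2$ near $\bar p$,*

$$|h_{p_1}(v)-h_{p_2}(v)|\le Cd(p_1,p_2)^s,\tag{4.4}$$

$$\|\vartheta(v,p_1)-\vartheta(v,p_2)\|\le Cd(p_1,p_2)^{s/q}.\tag{4.5}$$

*In particular, $\vartheta$ satisfies (1.2) near $(0,\bar p)$.*

*Proof.* Let $r_0,r_1$ be as in Lemma 4.1. Choose $R\in(0,r_1/4)$ so that (1.1), (4.3), the envelope identity, and $\|\vartheta\|<r_1$ all hold on $W_{4R}$. Let $p_1,p_2\in B(\bar p,\delta_1)$ be distinct, where $\delta_1\le R$ will be taken small. Put $\varepsilon:=\ell d(p_1,p_2)^s<1$ and $\phi:=h_{p_1}-h_{p_2}$.

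For $v\in B(0,4R)$ write $x_i:=\vartheta(v,p_i)$, so that $\phi'(v)=x_1-x_2$. By Lemma 4.1, $f_{p_1}(x_1)<r_0$. Lemma 2.1 therefore gives $y\in B[x_1,\varepsilon]\subset B(0,r_0)$ with

$$(f_{p_2}-v)(y)\le-h_{p_1}(v)+2\varepsilon.$$

Inequality (2.1) at $(x_2,p_2,v)$ gives

$$(f_{p_2}-v)(y)\ge-h_{p_2}(v)-\rho(\varepsilon+\|x_1-x_2\|)^\gamma.$$

Since $1<\gamma\le2$ and $\varepsilon<1$, these two inequalities imply

$$\phi(v)\le a+2\rho\|\phi'(v)\|^\gamma,\qquad a:=(2+2\rho)\varepsilon.$$

By (4.3), $\|\phi'\|\le\eta:=C(2\delta_1)^{s\nu}$ on $B(0,4R)$. Choose $\delta_1$ so that $4\rho\eta^{\gamma-1}<(1-1/\gamma)R$. Lemma 4.2 then gives $\phi\le a$ on $B[0,2R]$. Exchanging $p_1$ and $p_2$ gives $|\phi|\le a$ there, which is (4.4).

We finish with a Landau-type interpolation. Let $\|v\|\le R$ and $\|z^*\|=\tau\in(0,R]$. By (1.1) and the mean value theorem,

$$|\phi(v+z^*)-\phi(v)-\langle z^*,\phi'(v)\rangle|\le2L\tau^{1+\alpha}.$$

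Taking the supremum over such $z^*$, we find

$$\|\vartheta(v,p_1)-\vartheta(v,p_2)\|=\|\phi'(v)\|\le2a/\tau+2L\tau^\alpha.\tag{4.6}$$

If $\delta_1$ is small, $\tau:=\varepsilon^{(q-1)/q}$ is admissible. The right side of (4.6) then equals $(4+4\rho+2L)\varepsilon^{1/q}$, which proves (4.5). ∎

For minimizers the envelope identity follows from the convexity of $h_p$. At a degenerate saddle point $h_p$ is not convex and $\vartheta$ need not be Lipschitz, so another argument is required. Besides invariance of domain and Rademacher's theorem, we use two classical facts (see [6]).

(J1) If $\Phi:\Omega\to V$ is a Lipschitz homeomorphism between connected open subsets of $\mathbb R^n$, then $\int_\Omega(g\circ\Phi)\det\Phi'=\pm\int_Vg$ for all $g\in C_c(V)$, with a sign independent of $g$.

(J2) If $\Psi:\Omega\to\mathbb R^n$ is locally Lipschitz and one of its components has compact support in $\Omega$, then $\int_\Omega\det\Psi'=0$.

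The first is the change of variables formula for a mapping of degree $\pm1$. The second follows from Stokes' theorem by mollification. The substitution in the next proof is Minty's parametrization, used for prox-regular functions in [16].

**LEMMA 4.3.** *Let $V\subset\mathbb R^n$ be an open ball and $\theta:V\to\mathbb R^n$ a continuous mapping. Suppose that $k:V\to\mathbb R$ satisfies*

$$k(y')\ge k(y)+\langle y'-y,\theta(y)\rangle-|\theta(y')-\theta(y)|^2\quad\forall y,y'\in V.$$

*Then $k$ is continuously differentiable and $\nabla k=\theta$.*

*Proof.* Write $\Delta y:=y'-y$ and $\Delta\theta:=\theta(y')-\theta(y)$. Using the hypothesis in both orders gives $\langle\Delta y,\Delta\theta\rangle\ge-2|\Delta\theta|^2$ and

$$|k(y')-k(y)-\langle\Delta y,\theta(y)\rangle|\le|\Delta y||\Delta\theta|+|\Delta\theta|^2.\tag{4.7}$$

In particular, $k$ is continuous. The continuous mapping $Z(y):=y+4\theta(y)$ satisfies

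$$|Z(y')-Z(y)|^2=|\Delta y|^2+8\langle\Delta y,\Delta\theta\rangle+16|\Delta\theta|^2\ge|\Delta y|^2.$$

By invariance of domain, $\Omega:=Z(V)$ is open and connected, and $\Phi:=Z^{-1}:\Omega\to V$ is a $1$-Lipschitz homeomorphism. The mapping $\theta\circ\Phi=(I-\Phi)/4$ is $\frac12$-Lipschitz. Hence (4.7) shows that $H:=k\circ\Phi$ satisfies

$$|H(z')-H(z)-\langle\Phi(z')-\Phi(z),\theta(\Phi(z))\rangle|\le|z'-z|^2.$$

So $H$ is locally Lipschitz, and $\nabla H=(\Phi')^T(\theta\circ\Phi)$ almost everywhere.

Let $\xi\in C_c^\infty(V)$. Put $\chi:=(\xi\circ\Phi)H$ and $\zeta:=k\nabla\xi+\xi\theta$. Then $\chi$ is locally Lipschitz with compact support in $\Omega$, the field $\zeta$ belongs to $C_c(V;\mathbb R^n)$, and

$$\nabla\chi=\sum_{j=1}^n(\zeta_j\circ\Phi)\nabla\Phi_j\quad\text{almost everywhere.}$$

Let $\Psi$ be obtained from $\Phi$ by replacing its $i$th component with $\chi$. Then $\det\Psi'=(\zeta_i\circ\Phi)\det\Phi'$. By (J1) and (J2),

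$$\int_V(k\,\partial_i\xi+\xi\theta_i)=\int_V\zeta_i=0.$$

Thus $\nabla k=\theta$ in the sense of distributions. Since $k$ and $\theta$ are continuous, the conclusion follows. ∎

**PROPOSITION 4.3.** *Assume* (H). *If $q<1+\gamma$, or if $f$ has a defect of finite rank, then the envelope identity holds.*

*Proof.* Let $e$ be a defect of $f$. By Proposition 4.1, $\vartheta$ is continuous at $(0,\bar p)$. Hence (2.1) and (4.2) give $\delta'>0$ such that

$$E_p(v',v)\ge-e(\vartheta(v,p)-\vartheta(v',p))\quad\forall(v,p),(v',p)\in W_{\delta'}.\tag{4.8}$$

Suppose first that $e=\rho\|\cdot\|^\gamma$. We have

$$E_p(v',v)+E_p(v,v')=\langle v'-v,\vartheta(v',p)-\vartheta(v,p)\rangle.$$

Together with (4.8) and (1.1), this gives

$$|E_p(v',v)|\le L\|v'-v\|^{1+\alpha}+\rho L^\gamma\|v'-v\|^{\alpha\gamma}.$$

If $q<1+\gamma$, then $\alpha\gamma>1$, and the envelope identity follows.

Suppose next that $e(z)=|Az|^2$ with $A:X\to\mathbb R^n$. Fix $(v_0,p)\in W_{\delta'}$ and $z^*\in X^*$. Define $T:X\to\mathbb R^{n+1}$ by $Tx:=(Ax,\langle z^*,x\rangle)$. For $y$ in a small ball about $0\in\mathbb R^{n+1}$, put

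$$k(y):=h_p(v_0+T^*y),\qquad\theta(y):=T\vartheta(v_0+T^*y,p).$$

Since $|Az|\le|Tz|$, inequality (4.8) shows that Lemma 4.3 applies. The last component of $\nabla k(0)=\theta(0)$ reads

$$\frac d{d\tau}h_p(v_0+\tau z^*)\Big|_{\tau=0}=\langle z^*,\vartheta(v_0,p)\rangle.$$

Here $v_0$ and $z^*$ are arbitrary. Integrating along segments and using (1.1), we obtain $|E_p(v',v)|\le L\|v'-v\|^{1+\alpha}$. This proves the envelope identity. ∎

The following condition replaces uniform growth at a general stationary point. It presupposes neither uniqueness nor continuity of $\vartheta$.

**DEFINITION 4.1.** *The function $f$ satisfies the uniform $q$-order Łojasiewicz inequality if there are $r,\delta,K>0$ and $\vartheta:W_\delta\to B(\bar x,r)$ such that $u^*\in\partial f_p(\vartheta(u^*,p))$ and*

$$|f_p(x)-f_p(\vartheta(u^*,p))-\langle u^*,x-\vartheta(u^*,p)\rangle|\le K\|x^*-u^*\|^{q/(q-1)}\tag{4.9}$$

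*for all $(u^*,p)\in W_\delta$, $x\in B(\bar x,r)$, and $x^*\in\partial f_p(x)\cap B(\bar x^*,\delta)$.*

**PROPOSITION 4.4.** *The uniform $q$-order Łojasiewicz inequality holds if and only if there is a stationary mapping satisfying (1.1) and the envelope identity.*

*Proof.* Note that $q/(q-1)=1+\alpha$. Given such a stationary mapping, integration along segments yields $|E_p(u^*,x^*)|\le L\|u^*-x^*\|^{1+\alpha}$ on a smaller $W_\delta$. By (4.2), this is (4.9).

Conversely, assume (4.9), and define $h_p$ and $E_p$ by (4.1) and (4.2). Let $x,x^*$ be as in Definition 4.1. Taking $u^*=x^*$ gives $f_p(x)=\langle x^*,x\rangle-h_p(x^*)$. So (4.9) becomes

$$|h_p(u^*)-h_p(x^*)-\langle u^*-x^*,x\rangle|\le K\|u^*-x^*\|^{1+\alpha}.$$

Thus $h_p'(x^*)=x$. In particular, $x$ is determined by $(x^*,p)$. Hence $\vartheta$ is a stationary mapping and satisfies the envelope identity.

Finally, let $v,v'\in B(0,\delta/3)$ and $\|z^*\|=\|v'-v\|=:t$. Then

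$$\begin{aligned}\langle z^*,\vartheta(v',p)-\vartheta(v,p)\rangle&=E_p(v'+z^*,v)-E_p(v',v)-E_p(v'+z^*,v')\\&\le K(2^{1+\alpha}+2)t^{1+\alpha}.\end{aligned}$$

Taking the supremum over $z^*$ gives (1.1) on $W_{\delta/3}$. ∎

We can now state the main results, in the original coordinates. Statements (b) and (c) below are statements (iv) and (v) of [21, Theorem 4.2] with local minimality deleted.

**THEOREM 4.1.** *Let $X$ be a Banach space, and let $\partial$ satisfy $(\mathcal F)$. Let $q>1$, $s>0$, and $1<\gamma\le2$. Suppose that $f$ is continuously $\gamma$-regular and satisfies $s$-$(\mathcal{BCQ})$. Consider the following statements:*

(a) *$f$ satisfies the uniform $q$-order Łojasiewicz inequality.*

(b) *There is a stationary mapping satisfying (1.2).*

(c) *There is a stationary mapping satisfying (1.1).*

*Then* (a)⇒(b)⇒(c), *and* (a) *implies the estimate (4.4) for the critical values near $(\bar x^*,\bar p)$. The three statements are equivalent in each of the following cases:*

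1. *$q<1+\gamma$;*
2. *$f$ has a defect of finite rank, for instance $\dim X<\infty$ and $\gamma=2$;*
3. *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$.*

*Proof.* By Propositions 4.4 and 4.2, (a) implies (b) and (4.4). Taking $p_1=p_2$ gives (b)⇒(c). In cases 1 and 2, (c)⇒(a) follows from Propositions 4.3 and 4.4.

In case 3, (c) gives (3.1), so Proposition 3.1 yields the uniform growth condition. Then $f$ has defect $0$, and case 2 applies. ∎

**THEOREM 4.2.** *Let $X$ be a Banach space, and let $\partial$ satisfy $(\mathcal F)$. Let $q>1$ and $s>0$, and suppose that $f$ satisfies $s$-$(\mathcal{BCQ})$. Consider the following statements:*

(i) *$\bar x$ is a c-fully stable $q$-order minimizer.*

(ii) *$f$ satisfies the uniform $q$-order growth condition.*

(iii) *$f$ gives a fully stable $(q,s)$-minimum at $\bar x$.*

(iv) *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$, and there is a stationary mapping satisfying (1.2).*

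(v) *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$, and there is a stationary mapping satisfying (1.1).*

(vi) *$\bar x$ is a local minimizer of $f_{\bar p}-\bar x^*$, and (3.1) holds.*

*Then*

$$\mathrm{(ii)}\Leftrightarrow\mathrm{(iv)}\Leftrightarrow\mathrm{(v)}\Leftrightarrow\mathrm{(vi)}\Rightarrow\mathrm{(iii)}\Rightarrow\mathrm{(i)}.$$

*Moreover,* (ii) *holds if and only if* (i) *holds and $f$ is continuously subsmooth. In particular, all six statements are equivalent for continuously subsmooth $f$.*

*Proof.* The implications (iv)⇒(v)⇒(vi) are immediate. Under (ii), inequality (2.2) at $(\bar x,\bar p,\bar x^*)$ gives local minimality, and adding two instances of (2.2) gives (3.1). So (ii)⇒(vi).

Assume (vi). Proposition 3.1 gives (ii), together with a stationary mapping $\vartheta=M_{r'}$ satisfying (1.1). By (ii), $f$ has defect $0$, so (H) holds and the defect has finite rank. Propositions 4.3 and 4.2 show that $\vartheta$ satisfies (1.2) near $(\bar x^*,\bar p)$. This proves both (iv) and (iii).

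Under (iii), $M_r$ is continuous at $(\bar x^*,\bar p)$ and satisfies (1.1). Lemma 3.1 then gives (i).

Finally, (ii) implies continuous subsmoothness with $\omega=0$. Conversely, (i) and continuous subsmoothness imply (ii) by Proposition 3.2. ∎

Taking $X$ to be a Hilbert space, $\partial$ the limiting subdifferential, and $\omega(t)=\rho t^2$, one recovers [21, Theorem 4.2]. Without a regularity assumption, (i) does not imply (ii); see [21, Example 3.1].

For $q<2$, the estimate itself can be strengthened.

**COROLLARY 4.1.** *Let $1<q<2$, and assume* (H). *Then there is $C>0$ such that*

$$\|\vartheta(u_1^*,p_1)-\vartheta(u_2^*,p_2)\|\le Cd(p_1,p_2)^s$$

*for all $(u_i^*,p_i)$ near $(\bar x^*,\bar p)$. In particular, under $s$-$(\mathcal{BCQ})$ and statement* (ii) *of Theorem 4.2, this estimate holds for $M_r$ with some $r>0$.*

*Proof.* Since $q<1+\gamma$, the envelope identity holds. Since $\alpha>1$, (1.1) forces each $\vartheta(\cdot,p)$ to be constant. So (4.6) holds with $L=0$, and we take $\tau=R$. For the last assertion, recall from the proof of Theorem 4.2 that (H) holds with $\vartheta=M_{r'}$. ∎

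The following example shows that the exponents cannot be increased.

*Example 4.1.* Let $P:=\{0\}\cup\{2^{-k}:k\ge1\}\subset\mathbb R$, let the reference triple be the origin, and use the limiting subdifferential. For $q\ge2$ put $t_p:=p^{s/q}$ and

$$g_p(x):=\max\{|x|^q,\ 2^{-q}|x-t_p|^q\},\qquad x\in\mathbb R.$$

The second term exceeds the first only on $(-t_p,t_p/3)$, where it is at most $p^s$. Hence $0\le g_p(x)-|x|^q\le p^s$. For $p_1>p_2$ in $P$, it follows that

$$|g_{p_1}(x)-g_{p_2}(x)|\le p_1^s\le2^s|p_1-p_2|^s.$$

Both terms defining $g_p$ are uniformly convex of order $q$, with constants independent of $p$. Each subgradient of $g_p$ is a convex combination of the derivatives of the active terms. Thus $g_p$ satisfies (2.2) globally at every subgradient pair, with one constant $\kappa$. Since $g_p$ grows superlinearly, $(\partial g_p)^{-1}$ is single valued on $\mathbb R$ and satisfies (1.1). The minimizer of $g_p$ is $t_p/3$.

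Now let $X=\mathbb R^2$ and $f^\pm((x,y),p):=g_p(x)\pm y^2$. Both functions satisfy (H) with $\gamma=2$ and have defects of finite rank. The origin is a minimizer of $f^+(\cdot,0)$ and a saddle point of $f^-(\cdot,0)$. In both cases,

$$\vartheta(0,p)=(p^{s/q}/3,\,0),\qquad h_p(0)=-3^{-q}p^s.$$

So the exponents in (4.4) and (4.5) are optimal.

For $1<q<2$, take $X=\mathbb R$ and $f(x,p):=|x-p^s|$ with the same $P$. Then (H) holds and $\vartheta(u^*,p)=p^s$ for $|u^*|<1$. So the exponent in Corollary 4.1 is optimal.

*Remark.* We do not know whether (c) implies (b) in Theorem 4.1 when none of cases 1–3 applies. For continuously prox-regular functions, this leaves only nonminimizing points with $q\ge3$ and no defect of finite rank. There, Proposition 4.1 still gives the exponent $s/(2q-2)$, and Proposition 4.2 gives $s/q$ whenever the envelope identity holds.
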